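# Robust Almost-Sure Verification of Monotone ω-Regular Properties of Sampled Cooperative Systems from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a class of nonlinear stochastic systems can be verified against infinite-horizon specifications without partitioning the state space. The systems arise from cooperative Lipschitz vector fields on a rectangle, driven by i.i.d. bounded disturbances that have a lowest and a highest value. They are either sampled exactly or discretized with an Euler step that is small relative to a margin δ. The specifications are all ω-regular properties that are preserved when the trajectory is raised. On the unit cube in dimension $n$, with speeds at most $M$, one deterministic trajectory of $O((n/\delta)\log(2M/\delta))$ steps and a graph search in the automaton establish one of two facts: the property holds almost surely when the constant δ is added to the vector field, or it fails with positive probability when δ is subtracted. No stability or irreducibility is assumed. The same test yields statistical estimates of satisfaction probabilities, up to a similar margin, at a cost that also depends on the expected time until the outcome is settled. Finally, we prove black-box lower bounds for Euler systems. Order $n/\delta$ evaluations are necessary. Exponentially many are necessary without the step condition, without monotonicity of the property, or for estimating probabilities with no bound on that expected time.

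## I. Introduction

Dimension is the main obstacle to the formal verification of continuous-state stochastic systems. The usual approach partitions the domain and analyzes a finite model with interval-valued transition probabilities [2]. Dutreix and Coogan [1] carried this approach to all ω-regular properties. They reduced verification to finding the *winning* and *losing components*, from which the property has probability one or zero, and computing the probability of reaching them. They also used mixed monotonicity to enclose the image of a cell with two function evaluations. This makes each cell cheap, but leaves the number of cells uncontrolled. Their planar example needs several thousand.

Later results on almost-sure winning regions [3] and on the completeness of abstractions [4], [5] also rely on partitions. Supermartingale certificates avoid partitions and are complete [6], but completeness does not bound the cost of finding one. Statistical model checking tolerates high dimension. For an unbounded property, however, it must recognize from a finite path that the outcome is settled. This is done in [7] for finite chains with a known lower bound on the positive transition probabilities.

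More is known for monotone systems under worst-case disturbances. Kim, Arcak and Seshia [8] introduced *directed* specifications, for which extremal trajectories are decisive. Finite trajectories yield invariant sets and safety certificates in [9]–[11], and complete abstractions are studied in [12]. These works are the closest to ours. To our knowledge, they neither treat probabilistic ω-regular verification nor bound the required trajectory length polynomially in the dimension.

Two difficulties stand in the way. First, the lowest trajectory does not determine almost-sure satisfaction. It may remain forever in a region that the random system leaves with probability one. Second, monotone systems need not settle quickly. Hirsch's generic convergence theorem [13] gives no time bound, cooperative systems can contain arbitrary dynamics [14], and cooperative rings can oscillate for a time exponential in their size [15].

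We overcome both difficulties by allowing a margin δ in the vector field, in the spirit of δ-complete decision procedures [16] and robust completeness [4].

Our first and main contribution is a test for the winning and losing components of any monotone ω-regular property (Theorem 2). It applies to cooperative systems with bounded disturbances that are sampled exactly or with a small Euler step. It simulates one trajectory, whose length is linear in the dimension for fixed side lengths, speed bound and margin. Our second contribution turns this test into an estimator of satisfaction probabilities, which also covers Boolean combinations of monotone properties (Theorem 3). Our third contribution is a set of black-box lower bounds (Theorem 4). They show that the trajectory length is optimal up to a logarithmic factor, and that the main restrictions cannot be dropped.

Section II fixes notation and Section III states the problem. Section IV bounds the settling time, Section V presents the verification procedures, and Section VI gives the lower bounds. Section VII contains an example and Section VIII concludes. The longer proofs are in the appendices.

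## II. Preliminaries

Vectors are ordered componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Lipschitz constants refer to this norm. A vector field $h$ is *cooperative* if $h_i$ is nondecreasing in $x_j$ whenever $j\ne i$.

**Fact 1** (Comparison principle [18, Appendix B]). *Let $h:\mathbb R^n\to\mathbb R^n$ be Lipschitz and cooperative. If two $C^1$ curves satisfy $\dot y\le h(y)$, $\dot z\ge h(z)$ and $y(0)\le z(0)$, then $y(t)\le z(t)$ for all $t\ge0$.*

Let $\mathcal A$ be a deterministic Rabin automaton [17] with alphabet $\Sigma$, states $S$, initial state $s_0$ and pairs $(E_i,F_i)$. We assume that every state is reachable, and write $s\cdot u$ for the state reached from $s$ on the word $u$. A set $B\subseteq S$ is *accepting* if, for some $i$, it meets $F_i$ and avoids $E_i$. A word is accepted if the states that its run visits infinitely often form an accepting set. We write $\Psi_s$ for the language accepted from $s$, and $\Psi=\Psi_{s_0}$. A *bottom strongly connected component* (BSCC) of a directed graph is a strongly connected component with no outgoing edge.

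**Definition 1** (Increasing property, cf. [8]). Let $\Sigma$ be partially ordered, and order words letter by letter. The property $\Psi$ is *increasing* if $u\in\Psi$ and $u\le u'$ imply $u'\in\Psi$.

If $\Psi$ is increasing, so is each $\Psi_s$, because $s$ is reachable. Every negation-free LTL formula is increasing when letters are sets of atomic propositions ordered by inclusion. Decreasing properties are handled by taking complements.

## III. Problem Formulation

We study the systems

$$x[k+1]=\mathcal F_\theta(x[k],w[k])\tag{1}$$

on a rectangle $D=\prod_{i=1}^n[d_i^-,d_i^+]$ with $R:=\sum_i(d_i^+-d_i^-)>0$. The *offset* $\theta$ is a constant in a compact interval $\Theta$. Let $\Pi$ denote coordinatewise saturation onto $D$.

**Assumption 1.** The $w[k]$ are i.i.d., and their law has compact support $W\subset\mathbb R^p$. The map $f:D\times W\to\mathbb R^n$ is continuous, and each $f(\cdot,w)$ is cooperative and $\lambda$-Lipschitz. There are $w^-,w^+\in W$ and a constant $M$ such that, for all $x\in D$, $w\in W$ and $\theta\in\Theta$,

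$$f(x,w^-)\le f(x,w)\le f(x,w^+),\qquad \|f(x,w)+\theta\mathbf 1\|\le M .$$

Bounded additive disturbances with independent components have such extreme values. No density is required.

**Assumption 2.** The system is of one of two types.

- *Sampled:* $\mathcal F_\theta(\cdot,w)$ is the time-one map of $\dot x=f(x,w)+\theta\mathbf 1$, and all these flows leave $D$ forward invariant.
- *Euler:* $\mathcal F_\theta(x,w)=\Pi(x+f(x,w)+\theta\mathbf 1)$, and $x+f(x,w)$ is nondecreasing in $x$.

The sampling period is absorbed into $f$. In both cases,

$$x\le x',\quad f(\cdot,w)+\theta\mathbf 1\le f(\cdot,w')+\theta'\mathbf 1\quad\Longrightarrow\quad \mathcal F_\theta(x,w)\le\mathcal F_{\theta'}(x',w').\tag{2}$$

For sampled systems this is Fact 1, after extending $f$ to $\mathbb R^n$ as $f(\Pi x,w)$.

**Assumption 3.** The labeling $L:D\to\Sigma$ is Borel and order-preserving, and $\Psi$ is increasing.

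Let $p_\theta(x,s)$ be the probability that $L(x[1])L(x[2])\cdots\in\Psi_s$ when $x[0]=x$, and put $p_\theta(x)=p_\theta(x,s_0)$. By (2), it is nondecreasing in $x$ and $\theta$. The *winning* and *losing components* are the subsets $\{p_\theta=1\}$ and $\{p_\theta=0\}$ of $D\times S$.

**Definition 2** (Admissible margin). A number $\delta\in(0,M]$ is *admissible* if the system is sampled, or if it is of Euler type and $\delta\ge10\lambda M$.

For the Euler discretization of a fixed differential equation with step $\Delta T$, the product $\lambda M$ has order $\Delta T^2$. The condition thus asks the margin to dominate the local error of the discretization.

**Problem.** *Given a state, an offset $\theta$ and an admissible margin $\delta$, establish either $p_{\theta+\delta}=1$ or $p_{\theta-\delta}<1$ at that state, without partitioning $D$.*

We measure cost by the number of evaluations of the update map. We also consider the analogous problem for the losing component, and the estimation of $p_\theta$.

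## IV. Settling Under a Constant Disturbance

The following estimate says that a cooperative system cannot keep moving for long under every offset in an interval. It involves no Lipschitz constant.

**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R^n$ be Lipschitz and cooperative, and let $J=[\eta_-,\eta_+]$ have positive length. For $\eta\in J$, let $y_\eta$ solve $\dot y=h(y)+\eta\mathbf 1$ from a common initial state. Suppose that, for all $\eta\in J$ and $t\in[0,T]$,*

$$0<\varepsilon\le\|\dot y_\eta(t)\|\le V,\qquad \|y_{\eta_+}(t)-y_{\eta_-}(t)\|_1\le R' .$$

*Then $T\le (2R'/|J|)\ln(2V/\varepsilon)$.*

A slow point on one trajectory is a permanent barrier for trajectories whose offsets are somewhat smaller or larger. This turns Lemma 1 into a statement about every offset. From now on, let

$$T=\left\lceil\frac{18R}{\delta}\ln\frac{64M}{\delta}\right\rceil .\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta$ be admissible. Fix $w\in W$ and write $G_\theta=\mathcal F_\theta(\cdot,w)$. If $[\theta,\theta+\delta/2]\subseteq\Theta$, then*

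$$G_\theta^{\,j}(x)\le G_{\theta+\delta/2}^{\,k}(x)\qquad\text{for all }x\in D\text{ and all }j,k\ge T .$$

The times $j$ and $k$ are unrelated. Hence the state at time $T$ bounds the entire future of the neighboring systems, even if its own trajectory never converges.

## V. Verification from a Single Trajectory

### A. Testing for Winning and Losing Components

The test applies the lowest disturbance, then the highest, then the lowest again. Up to the margin, the first phase finds a level below which the random path never settles. The second finds a level at which the path almost surely spends arbitrarily long intervals. The third finds how far the path can fall after such an interval. The first and third levels differ when an upward excursion is irreversible.

**Algorithm 1** (Winning component test). *Input:* $x\in D$, $s\in S$ and an offset $\theta$.

1. Set $\xi_0=x$. Compute $\xi_1,\dots,\xi_{3T}$ from $\mathcal F_\theta$, using $w^-$ for $T$ steps, $w^+$ for $T$ steps, and $w^-$ for $T$ steps.
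2. Set $\gamma=L(\xi_T)$, $\beta=L(\xi_{2T})$ and $\alpha=L(\xi_{3T})$.
3. Set $s_1=s\cdot L(\xi_1)\cdots L(\xi_T)$. Let $C$ be the cycle that the run on $\gamma\gamma\gamma\cdots$ from $s_1$ eventually follows.
4. Let $H$ be the graph on $S$ with edges $r\to r\cdot\alpha$ and $r\to r\cdot\beta$.
5. Return *yes* if every BSCC of $H$ reachable from $C$ is accepting. Otherwise return *no*.

The *dual test* exchanges $w^-$ with $w^+$, and asks that every reachable BSCC be non-accepting.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\delta$ be admissible, and let $[\theta-\delta,\theta+\delta]\subseteq\Theta$.*

1. *If Algorithm 1 returns yes, then $p_{\theta+\delta}(x,s)=1$. If it returns no, then $p_{\theta-\delta}(x,s)<1$.*
2. *If the dual test returns yes, then $p_{\theta-\delta}(x,s)=0$. If it returns no, then $p_{\theta+\delta}(x,s)>0$.*

*Each test uses $3T$ evaluations of the update map, $T+2$ evaluations of $L$, and a search in a graph with $|S|$ vertices and at most $2|S|$ edges.*

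By monotonicity, a positive answer of Algorithm 1 at $x$ certifies all states above $x$ at once.

Shifting the offset gives conclusions about the system at $\theta$ itself. It also bounds the fractional volume $V_?$ of undecided initial states, which is the stopping criterion of [1]. Define

$$\theta^*(x)=\inf\{\theta\in\Theta:p_\theta(x)=1\},\qquad\inf\emptyset=\infty .$$

**Corollary 1.** *Under the hypotheses of Theorem 2, let $[\theta-2\delta,\theta+2\delta]\subseteq\Theta$. Put $x$ in $Q^{yes}$ if Algorithm 1 returns yes on $(x,s_0,\theta-\delta)$, in $Q^{no}$ if it returns no on $(x,s_0,\theta+\delta)$, and in $Q^?$ otherwise. Then $p_\theta=1$ on $Q^{yes}$ and $p_\theta<1$ on $Q^{no}$. Every $x\in Q^?$ satisfies $|\theta-\theta^*(x)|\le2\delta$. Consequently, integrating over all such offsets,*

$$\int V_?(\theta)\,d\theta\le4\delta .$$

*Proof.* The first claim is Theorem 2. For $x\in Q^?$, the same theorem gives $p_{\theta-2\delta}(x)<1=p_{\theta+2\delta}(x)$, which locates $\theta^*(x)$. Fubini's theorem gives the integral bound. ∎

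For sampled systems, repeatedly halving $\delta$ therefore decides exactly whether $p_\theta(x)=1$, for every interior offset except possibly the single value $\theta^*(x)$.

**Remark 1.** An Euler system with an inadmissible margin can still be checked after the simulation. Suppose that each pair $(\xi,w)$ among $(\xi_T,w^-)$, $(\xi_{2T},w^+)$ and $(\xi_{3T},w^-)$ satisfies

$$\mathcal F_{\theta-\delta/2}(\xi,w)\le\xi\le\mathcal F_{\theta+\delta/2}(\xi,w).$$

Then (2) gives inequality (7) of Appendix II by induction. This is the only place where the proof of Theorem 2 uses admissibility, so the answer of Algorithm 1 is valid. The check is not guaranteed to pass.

### B. Estimation of Satisfaction Probabilities

The two tests tell us when a random simulation can stop. Let $K=3T+3|S|$.

**Algorithm 2** (Sampling the truth value). Simulate (1) at offset $\theta$ from $x$, together with the automaton state $s[k]$. At times $k=0,K,2K,\dots$, do the following.

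1. If Algorithm 1 returns yes on $(x[k],s[k],\theta+\delta)$, output $Z=1$.
2. Otherwise, if the dual test returns yes on $(x[k],s[k],\theta-\delta)$, output $Z=0$.
3. Otherwise continue.

Let $\tau$ be the first time at which $(x[k],s[k])$ lies in the winning or losing component at offset $\theta$. Let $Z_\eta\in\{0,1\}$ be the truth value of $\Psi$ on the infinite path from $x$ with offset $\eta$ and the same disturbances.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\delta$ be admissible, and let $[\theta-2\delta,\theta+2\delta]\subseteq\Theta$. Almost surely, Algorithm 2 terminates, uses at most $3\tau+5K$ evaluations of the update map, and satisfies*

$$Z_{\theta-2\delta}\le Z\le Z_{\theta+2\delta}.\tag{4}$$

*This has two consequences.*

1. *With probability at least $1-\zeta$, the mean of $\lceil\ln(2/\zeta)/(2\varepsilon^2)\rceil$ independent outputs lies in $[\,p_{\theta-2\delta}(x)-\varepsilon,\ p_{\theta+2\delta}(x)+\varepsilon\,]$.*
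2. *Consider any Boolean combination of $m$ increasing ω-regular properties. Run Algorithm 2 for each of them on one common path, and combine the outputs. Outside a set of offsets of measure at most $4m\delta/\varepsilon$, the result equals the truth value of the combination on the infinite path with probability at least $1-\varepsilon$.*

The expected cost per sample is $O(\mathbb E\tau+T+|S|)$. The time $\mathbb E\tau$ can be very large, and the next section shows that it cannot be removed from the bound.

## VI. Lower Bounds

Fix $0<\delta\le10^{-5}$, $D=[0,1]^n$ and $\Theta=[-2\delta,2\delta]$. We consider Euler systems satisfying Assumptions 1 and 2, with $f(x,w)=g(x)+w$ and $w$ uniform on $[-10\delta,10\delta]^n$. An algorithm knows everything except $g$, which it may evaluate at arbitrary points. It may be randomized, and must be correct with probability at least $2/3$.

The *qualitative task* is to distinguish "$p_\theta(x)=1$ for all $\theta\in\Theta$" from "$p_\theta(x)=0$ for all $\theta\in\Theta$". The *quantitative task* has $p_\theta(x)\ge2/3$ and $p_\theta(x)\le1/3$ instead.

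**Theorem 4.** *The worst-case expected number of evaluations is at least:*

1. *$\Omega(n/\delta)$ for the qualitative task, with $\delta$ admissible and $\Psi$ increasing;*
2. *$2^{\Omega(n)}$ for the qualitative task with $\Psi$ increasing, if admissibility is dropped, even when $\lambda=4$ and $M=2$;*
3. *$2^{\Omega(n)}$ for the qualitative task with $\delta$ admissible, if $\Psi$ may be reachability of an arbitrary rectangle;*
4. *$2^{\Omega(n)}$ for the quantitative task, with $\delta$ admissible and $\Psi$ increasing. Here the implied constant depends on $\delta$.*

Reflecting one coordinate in the construction for item 3 makes the property increasing and the system mixed monotone. Thus no polynomial bound like that of Theorem 2 holds for the whole mixed monotone class.

## VII. Case Study

We evaluate the bound (3) on a network of $N$ copies of the switch studied in [1]. This is an analytic illustration, not a numerical experiment. Consider

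$$\dot u_j=-1.3u_j+v_j+\sum_{l}c_{jl}(u_l-u_j)+w_j+\theta,\qquad \dot v_j=\frac{u_j^2}{1+u_j^2}-0.25v_j+w'_j+\theta ,$$

where $c_{jl}\ge0$ and $\sum_lc_{jl}\le0.1$. The disturbances are independent, have support $[0.005,0.015]$, and are redrawn at integer times. Take $\Theta=[-0.005,0.005]$.

The field is cooperative on $D=([0,4]\times[0,5])^N$, and its signs on the faces show that $D$ is invariant. Here $R=9N$, and we may take $M=6$. For $\delta=10^{-3}$, Algorithm 1 needs at most $6.3\times10^6N$ steps, for any coupling graph. In dimension 100 this is about $3\times10^8$ steps. A partition that merely halves each coordinate has more than $10^{30}$ cells.

If $A,B,C$ are upper sets, Theorem 2 applies to properties such as $(A\,\mathsf U\,B)\wedge\square\lozenge(B\wedge\bigcirc B)$. Theorem 3 also applies to $(\lozenge\square A\to\lozenge B)\wedge(\lozenge C\to\square\neg B)$, which has the form of the second specification in [1].

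The Euler model in [1] has $\lambda=0.115$ at its published step size, so it has no admissible margin with our constants. For that model one must use Remark 1.

## VIII. Conclusion

For sampled and small-step cooperative systems with bounded disturbances, monotonicity removes the need for a partition when the specification is also monotone. Up to a margin, the winning and losing components are recognized from one trajectory of length linear in the dimension, and probabilities can then be estimated by simulation. We do not know whether the logarithm in (3) is necessary.

## Appendix I. Proofs of Section IV

### A. Proof of Lemma 1

First suppose that $h$ is $C^1$, and fix $\eta$. The matrix $A(t)=Dh(y_\eta(t))$ has nonnegative off-diagonal entries, so its transition matrices are nonnegative. The velocity $v=\dot y_\eta$ and the sensitivity $q=\partial_\eta y_\eta$ satisfy

$$\dot v=Av,\qquad \dot q=Aq+\mathbf 1,\qquad q(0)=0 .$$

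Put $c(t)=\int_0^t\|v(s)\|^{-1}ds$. The vectors $e_\pm=q\pm cv$ vanish at $t=0$ and satisfy

$$\dot e_\pm=Ae_\pm+\Big(\mathbf 1\pm\frac{v}{\|v\|}\Big).$$

The forcing term is nonnegative, so $e_\pm\ge0$. Hence $q\ge0$, and

$$c/\dot c=c\|v\|\le\|q\|\le P:=\mathbf 1^{\mathsf T}q .$$

Since $c(T/2)\ge T/(2V)$ and $c(T)\le T/\varepsilon$, we obtain

$$\int_{T/2}^T\frac{dt}{P}\le\ln\frac{c(T)}{c(T/2)}\le\ln\frac{2V}{\varepsilon}.$$

The Cauchy–Schwarz inequality then gives

$$\frac{T^2}{4}\le\ln\frac{2V}{\varepsilon}\int_{T/2}^TP\,dt .$$

For each $t$ we have $\int_JP\,d\eta=\|y_{\eta_+}(t)-y_{\eta_-}(t)\|_1\le R'$. Integrating over $J$ yields $|J|T^2/4\le (R'T/2)\ln(2V/\varepsilon)$, which is the claim.

For Lipschitz $h$, convolve with a smooth probability density of small support. This preserves cooperativity and the Lipschitz constant, and approximates $h$ uniformly. By Gronwall's inequality, the solutions and their velocities converge uniformly on $J\times[0,T]$. Apply the smooth case with $\varepsilon-o(1)$, $V+o(1)$ and $R'+o(1)$, and pass to the limit. ∎

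### B. Proof of Theorem 1

Write $g=f(\cdot,w)$. Choose $\kappa$ so large that $M/\kappa\le\delta/40$ and $R':=R+2nM/\kappa<9R/8$. The field

$$h(y)=g(\Pi y)-\kappa(y-\Pi y)$$

is Lipschitz and cooperative on $\mathbb R^n$. Put $\theta_1=\theta+\delta/8$ and $\theta_2=\theta+3\delta/8$. For $\eta\in[\theta_1,\theta_2]$, let $y_\eta$ solve $\dot y=h(y)+\eta\mathbf 1$ from $x$.

A coordinate that is farther than $M/\kappa$ from its interval moves toward it. Hence $\|y_\eta-\Pi y_\eta\|\le M/\kappa$ and $\|\dot y_\eta\|\le2M$. The curve $\Pi y_\eta$ is $M$-Lipschitz, because the penalty vanishes on unsaturated coordinates.

*Step 1: a barrier.* Apply Lemma 1 with

$$J=[\theta_1+\delta/16,\ \theta_2-\delta/16],\qquad\varepsilon=\delta/16,\qquad V=2M .$$

Its conclusion would read $T\le(16R'/\delta)\ln(64M/\delta)$, contradicting (3). So there are $\eta\in J$ and $t_0\le T$ such that $z=y_\eta(t_0)$ satisfies $\|h(z)+\eta\mathbf 1\|<\delta/16$. Therefore

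$$h(z)+\theta_1\mathbf 1\le0\le h(z)+\theta_2\mathbf 1 .$$

Fact 1 gives $y_{\theta_1}(t_0)\le z\le y_{\theta_2}(t_0)$. Comparing with the constant curve $z$ from time $t_0$ onward gives

$$y_{\theta_1}(j)\le z\le y_{\theta_2}(k)\qquad\text{for all }j,k\ge T.\tag{5}$$

*Step 2: return to discrete time.* We claim that, for $\eta\in[\theta_1,\theta_2]$ and all $k$,

$$G_{\eta-\delta/8}^{\,k}(x)\le\Pi y_\eta(k)\le G_{\eta+\delta/8}^{\,k}(x).\tag{6}$$

For a sampled system, $y_\eta$ stays in $D$ and $y_\eta(k)=G_\eta^k(x)$, so (6) follows from (2).

For an Euler system, write $y=y_\eta$ and $\bar y=\Pi y(k)$. Fix $i$ and put $c=g_i(\bar y)+\eta+\lambda M$. On $[k,k+1]$ we have $\dot y_i\le c$ whenever $y_i\ge d_i^-$. We show that

$$\Pi_iy_i(k+1)\le\Pi_i(\bar y_i+c+M/\kappa),$$

where $\Pi_i$ is saturation onto $[d_i^-,d_i^+]$. There are three cases.

- If $y_i(k+1)\le d_i^-$, the inequality is immediate.
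- If $y_i>d_i^-$ throughout $[k,k+1]$, then $y_i(k+1)\le y_i(k)+c\le\bar y_i+M/\kappa+c$.
- Otherwise, integrate from the last time in $[k,k+1]$ at which $y_i=d_i^-$. This forces $c>0$ and gives $y_i(k+1)\le d_i^-+c\le\bar y_i+c$.

Since $\lambda M+M/\kappa\le\delta/8$, it follows that $\Pi y(k+1)\le G_{\eta+\delta/8}(\Pi y(k))$. The lower bound is symmetric, and induction with (2) proves (6).

Combining (5) and (6), for $j,k\ge T$,

$$G_\theta^{\,j}(x)\le\Pi y_{\theta_1}(j)\le\Pi y_{\theta_2}(k)\le G_{\theta+\delta/2}^{\,k}(x).\qquad∎$$

## Appendix II. Lemmas and Proofs of Section V

**Lemma 2.** *Let $\Psi$ be increasing, let $\alpha,\beta\in\Sigma$ and $r\in S$, and let $H$ be the graph in Algorithm 1.*

1. *Suppose every BSCC reachable from $r$ is accepting. If all letters of $u$ are $\ge\alpha$, and $u$ has arbitrarily long blocks of letters $\ge\beta$, then $u\in\Psi_r$.*
2. *Suppose every BSCC reachable from $r$ is non-accepting. If all letters of $u$ are $\le\beta$, and $u$ has arbitrarily long blocks of letters $\le\alpha$, then $u\notin\Psi_r$.*

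*Proof.* For each $t\in S$, choose a nonempty word $v_t$ over $\{\alpha,\beta\}$ whose run from $t$ enters a BSCC and visits all its states. Let $\ell=\max_t|v_t|$.

For item 1, select infinitely many disjoint blocks of $u$ of length $\ell$ whose letters are all $\ge\beta$. Build a word $u'$ from left to right, following its run from $r$. At the start of each selected block, write $v_t$, where $t$ is the current state. In all other positions write $\alpha$.

Then $u'\le u$. Its run enters a BSCC of $H$, stays there, and visits each of its states infinitely often. Thus $u'\in\Psi_r$, and hence $u\in\Psi_r$.

For item 2, select blocks of letters $\le\alpha$ and fill the other positions with $\beta$. This gives a word $u'\ge u$ outside $\Psi_r$. ∎

### A. Proof of Theorem 2

We use long runs of nearly extreme disturbances, as in the splitting argument of Dubins and Freedman [21]. Define

$$W^+=\{w\in W: f(\cdot,w)\ge f(\cdot,w^+)-\tfrac\delta2\mathbf 1\},\qquad W^-=\{w\in W: f(\cdot,w)\le f(\cdot,w^-)+\tfrac\delta2\mathbf 1\}.$$

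By uniform continuity, these sets contain relative neighborhoods of $w^+$ and $w^-$, so they have positive probability. Almost surely, every tail of the disturbance sequence contains arbitrarily long runs in each of them.

Write $G^\pm_\eta=\mathcal F_\eta(\cdot,w^\pm)$, and put $z=\xi_T$, $b=\xi_{2T}$ and $a=\xi_{3T}$. Theorem 1 gives, for all $j\ge T$,

$$\begin{aligned}(G^-_{\theta-\delta/2})^j(x)&\le z\le(G^-_{\theta+\delta/2})^j(x),\\ (G^+_{\theta-\delta/2})^j(z)&\le b\le(G^+_{\theta+\delta/2})^j(z),\\ (G^-_{\theta-\delta/2})^j(b)&\le a\le(G^-_{\theta+\delta/2})^j(b).\end{aligned}\tag{7}$$

*The answer is yes.* Let $x[k]$ be the random path at offset $\theta+\delta$. By (2), every step dominates $G^-_{\theta+\delta/2}$, and every step with disturbance in $W^+$ dominates $G^+_{\theta+\delta/2}$. With (7), this gives:

- $x[k]\ge\xi_k$ for $k\le T$, and $x[k]\ge z$ for $k\ge T$.
- If $k,j\ge T$ and $w[k],\dots,w[k+j-1]\in W^+$, then $x[k+j]\ge b$.
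- If $x[k]\ge b$, then $x[k+j]\ge a$ for all $j\ge T$.

Almost surely, the path is therefore $\ge b$ on arbitrarily long intervals, and is eventually always $\ge a$.

Fix such a path, and choose $N\ge T+|S|$ with $x[k]\ge a$ for all $k\ge N$. Then $r=s_1\cdot\gamma^{N-T}$ lies in $C$. By Lemma 2, the suffix $u=L(x[N+1])L(x[N+2])\cdots$ belongs to $\Psi_r$. Hence

$$L(\xi_1)\cdots L(\xi_T)\,\gamma^{N-T}u\in\Psi_s .$$

The word of the path dominates this word, so it also lies in $\Psi_s$. Thus $p_{\theta+\delta}(x,s)=1$.

*The answer is no.* There are $r\in C$ and a word $v$ over $\{\alpha,\beta\}$, with $|v|\le|S|$, such that $r\cdot v$ lies in a non-accepting BSCC. Choose $N\in[3T,3T+2|S|]$ with $s_1\cdot\gamma^{N-T}=r$. Then $N+|v|\le K$.

Let $x[k]$ now be the path at offset $\theta-\delta$, and let $E$ be the event that $w[0],\dots,w[K-1]\in W^-$. Every step is dominated by $G^+_{\theta-\delta/2}$, and every step with disturbance in $W^-$ is dominated by $G^-_{\theta-\delta/2}$. On $E$, (2) and (7) give:

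- $x[k]\le\xi_k$ for $k\le T$, and $x[k]\le z$ for $T\le k\le K$.
- $x[k]\le b$ for all $k\ge2T$, because $x[T]\le z$.
- If $k\ge2T$, $j\ge T$ and $w[k],\dots,w[k+j-1]\in W^-$, then $x[k+j]\le a$. In particular, $x[k]\le a$ for $3T\le k\le K$.

The labels at times $N+1,\dots,N+|v|$ are therefore below both $\alpha$ and $\beta$. So the word of the path is dominated by

$$L(\xi_1)\cdots L(\xi_T)\,\gamma^{N-T}\,v\,u ,$$

where $u$ is the path's own suffix after time $N+|v|$.

All letters of $u$ are $\le\beta$, and almost surely $u$ has arbitrarily long blocks of letters $\le\alpha$. By Lemma 2, $u\notin\Psi_{r\cdot v}$. The displayed word is thus outside $\Psi_s$, and so is every word below it. We have shown:

$$\text{almost surely on }E,\text{ the path at offset }\theta-\delta\text{ violates }\Psi_s.\tag{8}$$

Since $\Pr(E)>0$, it follows that $p_{\theta-\delta}(x,s)<1$.

For the dual test, replace $x$ by $-x$ and $\theta$ by $-\theta$, reverse the order on $\Sigma$, and complement $\Psi$. The argument above applies unchanged, because it uses only that acceptance is determined by the set of states visited infinitely often. The cost is read off from Algorithm 1. ∎

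### B. Proof of Theorem 3

The process $p_\theta(x[k],s[k])$ is the conditional probability of $\Psi$ given the first $k$ disturbances. It is a martingale in $[0,1]$, so it stays constant after reaching $0$ or $1$.

By Theorem 2, the first test returns yes whenever this value is $1$, and the second returns yes whenever it is $0$. The algorithm therefore stops by time $\tau+K$. There are at most $\tau/K+2$ checkpoints, each costing at most $6T\le2K$ evaluations. The total is at most $3\tau+5K$.

Termination does not require $\tau<\infty$. If the algorithm continues at a checkpoint, the first test returned no. By (8), with conditional probability at least $\Pr(W^-)^K>0$, the martingale equals $0$ at the next checkpoint. The number of checkpoints thus has a geometric tail.

Suppose the output is $1$ at time $k$. Then $p_{\theta+2\delta}(x[k],s[k])=1$. By the Markov property, the path that uses offset $\theta$ until time $k$ and $\theta+2\delta$ afterward satisfies $\Psi$ almost surely. By (2), it lies below the path that uses $\theta+2\delta$ throughout, so $Z_{\theta+2\delta}=1$. Symmetrically, output $0$ implies $Z_{\theta-2\delta}=0$. This proves (4).

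Item 1 follows from (4) and Hoeffding's inequality. For item 2, note that $Z_\theta$ obeys the same bounds as $Z$. Hence

$$\Pr(Z\ne Z_\theta)\le p_{\theta+2\delta}(x)-p_{\theta-2\delta}(x).$$

As $p_\theta(x)$ is nondecreasing in $\theta$ with values in $[0,1]$, the right side has integral at most $4\delta$. Sum over the $m$ properties and apply Markov's inequality. ∎

## Appendix III. Proof of Theorem 4

For each item we give a base field $g$ and a family of variants that require the opposite answer. At any point, at most a fraction $q$ of the variants differ from $g$.

Suppose an algorithm makes $Q$ evaluations on $g$. With the same random bits, it notices a uniformly chosen variant with probability at most $q\,\mathbb EQ$. Its two answers must differ with probability at least $1/3$, so $\mathbb EQ\ge1/(3q)$.

Throughout, $|w_i+\theta|\le12\delta$, and unused coordinates have $g_i=0$. A cooperative $g$ with $\lambda\le1$ makes $x+g(x)$ nondecreasing.

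*Item 1.* This argument resembles lower bounds for least fixed points [22]. Put $c=13\delta$, $M=25\delta$, $\lambda=1/250$ and $h=2c/\lambda\le0.065$. Then $\delta$ is admissible. Start at $0$, let $\Psi=\lozenge(x=\mathbf 1)$, and define

$$g_1=c,\qquad g_i(x)=\max\{-c,\ c-\lambda(1-x_{i-1})\}\quad(i\ge2).$$

The coordinates reach $1$ one after another and stay there, so $\Psi$ holds surely.

For each $i$ and each $\sigma\in\{2h,4h,\dots\}$ with $\sigma\le1-h$, a variant replaces $g_i$ by

$$\min\big\{g_i(x),\ -c+\lambda\max(|x_i-\sigma|,x_{i+1},\dots,x_n)\big\}.$$

At $z=(1,\dots,1,\sigma,0,\dots,0)$, with $\sigma$ in position $i$, components $i,\dots,n$ of this variant equal $-c$. The path therefore stays below $z$, and $\Psi$ fails surely.

The variant differs from $g$ only where $|x_i-\sigma|<h$ and $x_j<h$ for all $j>i$. These $\Omega(n/\delta)$ regions are pairwise disjoint.

*Item 2.* We use the classical embedding of arbitrary dynamics in an antichain; see [23]. Take $n$ even, and list the Boolean vectors of weight $n/2$ as $v_1,\dots,v_N$. Let $\Gamma$ send vectors of smaller weight to $0$ and vectors of larger weight to $\mathbf 1$. Set $\Gamma(v_j)=v_{j+1}$ for $j<N$ and $\Gamma(v_N)=\mathbf 1$. Variant $j$ has $\Gamma(v_j)=0$ instead. All these maps are monotone. Define

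$$x+g(x)=3\int_{1/3}^{2/3}\Gamma\big((1_{\{x_i>t\}})_{i\le n}\big)\,dt .$$

This map is nondecreasing. Shifting $t$ shows that it is $3$-Lipschitz, so $\lambda=4$ and $M=2$ are valid. It equals $\Gamma(v)$ within distance $1/3$ of any Boolean vector $v$, so paths from $v_1$ follow the orbit of $\Gamma$ to within $12\delta$.

Thus $\lozenge(x\ge\frac23\mathbf 1)$ holds surely for $g$ and fails surely for every variant. The vectors in the integral form a chain, which contains at most one $v_j$. Hence $q=1/\binom n{n/2}$.

*Item 3.* Use coordinates $x_1,\dots,x_m,u,v$ with $m$ even and $m\ge n-3$, all starting at $0$. Let $\mu(x)$ be the $(m/2+1)$-th largest of $x_1,\dots,x_m$. Define

$$g_i=0,\qquad g_u=50\delta\mu-37\delta,\qquad g_v=50\delta\mu-13\delta .$$

With $\lambda=50\delta$ and $M=49\delta$, the margin is admissible. Since $g_v-g_u=24\delta$, we always have $u\le v$. The rectangle $B=\{u\ge2/3,\ v\le1/3\}$ is never reached.

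For $I\subseteq\{1,\dots,m\}$ with $|I|=m/2$, a variant replaces $\mu$ in $g_u$ by

$$\mu_I=\max\{\mu,\ \min_{i\in I}x_i\}.$$

From any state, with probability bounded below, the disturbances drive $x$ to the indicator vector of $I$ in $\lceil1/\delta\rceil$ steps and hold it there for as many more. During the second period $\mu=0$ and $\mu_I=1$, so $u$ rises to $1$ and $v$ falls to $0$. Thus $B$ is reached almost surely.

The variant differs from $g$ only where $I\subseteq\{i:x_i>\mu(x)\}$. This set has at most $m/2$ elements, so $q=1/\binom m{m/2}$.

The substitution $v\mapsto1-v$ gives the mixed monotone example of Section VI. The argument is unchanged, since for $u$ and $v$ it uses only the bound $12\delta$.

*Item 4.* Use coordinates $x_1,\dots,x_m$ starting at $0$ with drift $-5\delta$, and coordinates $x'_1,\dots,x'_l$ starting at $1$ with drift $5\delta$. Add the coordinate $u$ of item 3, with the same $\lambda$ and $M$. The property

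$$\Psi=(x'\ne0)\ \mathsf U\ (u>0)$$

is increasing. The variants use $\mu_I$ with $|I|=k$, so $q\le2^{-k}$.

The coordinates $x_i$ and $x'_i$ are independent saturated random walks. Let $J=\lceil1/\delta\rceil$ and $\nu=4J$. We need two estimates, uniform in $\theta$.

- Each increment of $x_i$, before saturation, is at least $\delta$ with probability at least $1/10$. So from any state, $x_i=1$ after $J$ steps with probability at least $2^{-\nu}$.
- Each such increment $X$ has mean at most $-3\delta$ and range $20\delta$. Hoeffding's lemma gives $\mathbb Ee^{sX}\le1$ for $s=3/(50\delta)$. Moreover, $x_i[t]$ is at most the largest sum of a final segment of the increments, including the empty one. The maximal inequality gives $\Pr(x_i[t]>1/2)\le e^{-s/2}\le1/16$.

The same estimates hold for $1-x'_i$. Therefore, at every time,

$$\Pr(\mu>1/2)\le2^m16^{-m/2}=2^{-m},\qquad \Pr(x'=0)\le2^{-l}.$$

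Take $l=(\nu+2)k$ and $m=2(\nu+2)l$, so that the dimension is proportional to $k$.

For the base field, $u$ stays at $0$ as long as $\mu\le1/2$. Put $t_1=J2^{(\nu+1)l}$. The property fails if $x'$ hits $0$ by time $t_1$ and $\mu\le1/2$ before time $t_1$. Hence

$$p_\theta\le\exp(-2^l)+t_12^{-m}.$$

For a variant, $u$ is positive one step after $x_i=1$ for all $i\in I$. Put $t_0=J2^{(\nu+1)k}$. The property holds if this configuration occurs by time $t_0$ and $x'\ne0$ up to that time. Hence

$$1-p_\theta\le\exp(-2^k)+t_02^{-l}.$$

Both bounds tend to $0$ as $k\to\infty$, which completes the proof. ∎

*Attribution for Lemma 1.* Bounding a time derivative through an order-preserving perturbation is in the spirit of Bénilan and Crandall [19]. Integrating a sensitivity over a monotone parameter is in the spirit of Struwe [20].
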